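# From Sums to Multilinear Polynomials: A Sharp Tail Comparison Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the tails of all multilinear polynomials in i.i.d. copies of $X$ are dominated by those in i.i.d. copies of $Y$, up to an arbitrarily small dilation. We treat symmetric laws with no moment assumption. We also treat centered laws when $Y$ has finite variance or is attracted to a stable law of index larger than one. In both settings three properties are equivalent. First, for every $\rho>1$ there is a constant $C$ such that $\mathbb P(f(X_1,\dots,X_n)>0)\le C^d\,\mathbb P(f(\rho Y_1,\dots,\rho Y_n)>0)$ for all multilinear $f$ of every degree $d\ge1$. Second, this holds for the two tails of unweighted sums. Third, the tails and the truncated moment generating functions of $X$ and $Y$ are ordered in a precise sense. As a consequence we classify the centered finite-variance laws that dominate each other.

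2020 Mathematics Subject Classification: 60E15, 60F10, 60G50.

## 1. Introduction

The large deviations of sums of heavy-tailed random variables are understood in great detail [6, 17]. Bakhshizadeh, Maleki and de la Peña [2] showed that sharp exponents can be obtained from two quantities: the tail of one summand, and the moment generating function (MGF) of a truncated summand. They suggested that their approach should extend to nonlinear results such as the Hanson–Wright inequality. They also left the case of infinite variance for future work.

For polynomials of independent variables, the available general methods do not retain the exponent.

1. Moment estimates, decoupling and contraction inequalities [5, 10, 11, 13, 15] multiply the deviation by a constant depending on the degree. For subWeibull variables this changes the large deviation rate.
2. The invariance principle [16] keeps the scale. However, it needs small influences, and its additive error usually exceeds the probability of a large deviation.

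We show that the two quantities used in [2] suffice for every multilinear polynomial. For symmetric laws, and for a class of centered laws that contains all those of finite variance, they give a necessary and sufficient condition for one-sided tail domination with dilation arbitrarily close to one. The same condition is necessary and sufficient for unweighted sums. Hence a comparison of two random walks extends to every degree, every coefficient array and every level of deviation.

Section 2 contains the results, Sections 3 and 4 discuss their sharpness and earlier work, and Section 5 gives the remaining proofs.

## 2. Main contributions

### 2.1 Comparison of tails

For a random variable $X$, let $\mathbf X=(X_1,\dots,X_n)$ consist of independent copies, and let $S_n(X)=\sum_iX_i$. For $d\ge1$, let $\mathcal P_d$ be the set of real polynomials
$$f(x)=\sum_{|S|\le d}a_Sx^S,\qquad x^S=\prod_{i\in S}x_i,$$
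in any finite number of variables. An inequality containing $\pm$ is required for both signs, with the same sign on both sides. Constants $c,C>0$ may change from line to line. They may depend on the laws and on fixed parameters, but never on $n$, $d$ or the polynomial.

**Definition 1.** We write $X\preceq Y$ if there is a constant $C$ such that
$$\mathbb P(f(\mathbf X)>0)\le C^d\,\mathbb P(f(\mathbf Y)>0)\qquad\text{for all }d\ge1,\ f\in\mathcal P_d .$$

The constant term of $f$ is arbitrary, so all upper and lower tails are covered. The relation is transitive. It is preserved by a common scaling and, by conditioning, by adding the same independent variable to both sides.

Define
$$M_Z(\lambda,K)=\mathbb E\min(e^{\lambda Z},K),\qquad H_Z(\lambda)=\mathbb E\min(\lambda^2Z^2,1),$$
and put $m_Z=M_Z-1$. For $\lambda>0$, $M_Z(\lambda,K)$ is the MGF of $Z$ capped at the level $(\log K)/\lambda$.

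**Definition 2.** A centered variable $Y\not\equiv0$ is *regular* if, for some $\alpha>1$,
$$H_Y(s\lambda)\le Cs^\alpha H_Y(\lambda)\qquad\text{for all }s,\lambda\in(0,1].$$
A pair $(X,Y)$ is *admissible* in either of the following cases.

- *Symmetric case:* $X$ and $Y$ are symmetric and $Y\not\equiv0$.
- *Centered case:* $X$ is centered and $Y$ is regular.

A centered variable with finite positive variance is regular, since $H_Y(\lambda)\asymp\lambda^2$ on $(0,1]$. So is a centered variable attracted to a stable law of index $\alpha_0\in(1,2]$. Indeed, $H_Y$ is then regularly varying at zero with index $\alpha_0$ [8, XVII.5], and Potter's bounds apply with any $\alpha\in(1,\alpha_0)$.

The next lemma replaces the usual truncation argument. Its test functions vanish at large arguments when $\gamma>0$, and they can be applied to a polynomial one coordinate at a time.

**Lemma 1.** Let $X,W,N$ be random variables, with $N$ independent of $X$, and let $p\ge1$. Suppose that
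$$\mathbb E\big(g(X)-\gamma(X^2+N^2)\big)_+^p\le\mathbb E\,g(W)_+^p\tag{1}$$
for all $g(x)=a+bx-\gamma x^2$ with $\gamma\ge0$. For a multilinear $f$, put
$$V_f(x,\mathbf N)=\sum_{S\ne\emptyset}(\partial_Sf(x))^2\prod_{i\in S}(x_i^2+N_i^2).$$
Then, with $0/0=0$,
$$\mathbb E\left[\left(\frac{f(\mathbf X)_+^2}{f(\mathbf X)^2+V_f(\mathbf X,\mathbf N)}\right)^{p}\right]\le\mathbb P(f(\mathbf W)>0).\tag{2}$$

*Proof.* Fix $v>0$ and let $F_0=vf-v^2f^2$. Obtain $F_k$ from $F_{k-1}$ by averaging over the two substitutions $x_k\mapsto x_k\pm(x_k^2+N_k^2)^{1/2}$.

As a function of $x_k$, $F_{k-1}$ is a concave quadratic $g$ whose coefficients do not involve $N_k$. Moreover $F_k=g(x_k)-\gamma(x_k^2+N_k^2)$. Take $\mathbf X,\mathbf N,\mathbf W$ independent and apply (1) conditionally. This gives
$$\mathbb E F_k(X_1,\dots,X_k,W_{k+1},\dots,W_n)_+^p\le\mathbb E F_{k-1}(X_1,\dots,X_{k-1},W_k,\dots,W_n)_+^p .$$
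Hence $\mathbb EF_n(\mathbf X)_+^p\le\mathbb EF_0(\mathbf W)_+^p$. By multilinearity, $F_n=vf-v^2(f^2+V_f)$. Integrate against $dv/v$ and use the identity
$$\int_0^\infty(va-v^2b)_+^p\,\frac{dv}v=\Big(\frac{a_+^2}{b}\Big)^p\int_0^1u^{p-1}(1-u)^p\,du,\qquad b\ge a^2 .$$
This proves (2). ∎

We can now state the main result.

**Theorem 1 (General comparison).** For an admissible pair $(X,Y)$, the following are equivalent.

**(a)** $X\preceq\rho Y$ for every $\rho>1$.

**(b)** For every $\rho>1$ there is $C$ such that
$$\mathbb P(\pm S_n(X)>t)\le C\,\mathbb P(\pm\rho S_n(Y)>t)\qquad\text{for all }n\ge1,\ t>0 .$$

**(c)** For every $\rho>1$, the following two conditions hold.

- **(T)** There is $C$ such that $\mathbb P(\pm X>t)\le C\,\mathbb P(\pm\rho Y>t)$ for all $t>0$.
- **(M)** For every $K\ge2$ there is $K'\ge2$ such that $M_X(\lambda,K)\le M_Y(\rho\lambda,K')$ for all $\lambda\in\mathbb R$.

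The proof is in Section 5.

### 2.2 Applications of Theorem 1

For finite variance, the truncation can be removed from the criterion.

**Theorem 2.** Let $X,Y$ be centered with finite variance, and let $\operatorname{Var}Y>0$. Then (a)–(c) hold if and only if

1. $\operatorname{Var}X\le\operatorname{Var}Y$;
2. $\mathbb Ee^{\lambda X}\le\mathbb Ee^{\lambda Y}$ for all $\lambda\in\mathbb R$, infinite values being allowed;
3. (T) holds for every $\rho>1$.

*Proof.* For $K\ge2$ we have $|\min(e^u,K)-1-u|\le C_Ku^2$. By dominated convergence, for $Z=X$ or $Z=Y$,
$$m_Z(\lambda,K)/\lambda^2\to\tfrac12\operatorname{Var}Z\qquad(\lambda\to0).\tag{3}$$
Thus (M) gives $\operatorname{Var}X\le\rho^2\operatorname{Var}Y$. Letting $K\to\infty$, it also gives $\mathbb Ee^{\lambda X/\rho}\le\mathbb Ee^{\lambda Y}$. Let $\rho\downarrow1$ and use Fatou's lemma to obtain 1 and 2.

Conversely, assume 1 and 2, and fix $\rho$ and $K$. The open sets
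$$O_{K'}=\{\lambda:M_X(\lambda,K)<M_Y(\rho\lambda,K')\}$$
increase with $K'$. By (3), $O_2$ contains a punctured neighborhood of zero. Since $Y$ takes both signs, some $O_{K'}$ contains all $\lambda$ of large modulus.

For $\lambda\neq0$ we have $\mathbb Ee^{\lambda Y}>1$ and $\mathbb Ee^{\rho\lambda Y}\ge(\mathbb Ee^{\lambda Y})^\rho$. Hence $M_X(\lambda,K)<\mathbb Ee^{\rho\lambda Y}$, and $\lambda$ lies in some $O_{K'}$. Compactness now gives (M). ∎

The three conditions correspond to the central limit theorem, Cramér's theorem and a single large summand. Theorem 2 says that polynomials create no further obstruction.

**Remark 1.** Let $X$ be centered with variance $s^2<\infty$. Suppose that $\mathbb P(\pm X>t)\le e^{-I(t)}$ with $I(t)=o(t)$, a two-sided form of the heavy-tail setting of [2]. Let $J$ be symmetric with finite variance and $\mathbb P(J>t)\ge ce^{-I(t)}$ for large $t$, and let $G$ be an independent standard Gaussian. The MGF of $sG+J$ is infinite away from zero. Theorem 2 therefore gives $X\preceq\rho(sG+J)$ for every $\rho>1$.

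When both tails are heavy enough, no dilation is needed.

**Corollary 1.** Let $(X,Y)$ be admissible, and suppose that $\mathbb P(\pm Y>t)\ge cH_Y(1/t)$ for $t\ge1$. Then $X\preceq Y$ if and only if $\mathbb P(\pm X>t)\le C\,\mathbb P(\pm Y>t)$ for some $C$ and all $t>0$.

The lower bound on the tails holds when $Y$ is attracted to a stable law of index below two that is not totally skewed. The proof is in Section 5.7.

### 2.3 Large deviation

Call $X$ and $Y$ *equivalent* if $X\preceq\rho Y$ and $Y\preceq\rho X$ for every $\rho>1$.

**Corollary 2 (Classification).** Let $X,Y$ be centered with finite positive variance.

1. If $\mathbb Ee^{\lambda X}<\infty$ for some $\lambda\ne0$, they are equivalent if and only if they have the same law.
2. Otherwise, they are equivalent if and only if their variances agree and (T) holds in both directions for every $\rho>1$.

*Proof.* Apply Theorem 2 in both directions. In the first case, equivalence makes the MGFs finite and equal on an interval, which determines the law. Equal laws satisfy the three conditions. In the second case, (T) forces $\mathbb Ee^{\lambda Y}=\infty$ for $\lambda\ne0$, so the MGF conditions are automatic. ∎

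**Corollary 3 (Transfer of rate functions).** Let $X,Y$ be equivalent. Let $f_k$ be any homogeneous multilinear polynomials of a fixed degree $d\ge1$, and let $v_k\to\infty$. Suppose that
$$R(t)=\lim_{k\to\infty}-v_k^{-1}\log\mathbb P(f_k(\mathbf Y)>t)$$
exists near $t_0$ and is continuous at $t_0$. Then $-v_k^{-1}\log\mathbb P(f_k(\mathbf X)>t_0)\to R(t_0)$.

*Proof.* By homogeneity,
$$C^{-d}\,\mathbb P(f_k(\mathbf Y)>\rho^dt_0)\le\mathbb P(f_k(\mathbf X)>t_0)\le C^d\,\mathbb P(f_k(\mathbf Y)>\rho^{-d}t_0).$$
Let $k\to\infty$ and then $\rho\downarrow1$. ∎

For example, consider centered variables with $-\log\mathbb P(\pm X>t)\sim c_\pm t^{\beta}$, where $0<\beta<1$ and $c_\pm>0$. Every continuous rate function of the above kind depends on their law only through $\beta$, $c_\pm$ and the variance.

## 3. Discussion of the sharpness of Theorem 1

*The dilation cannot be removed in general.* Take centered $X,Y$ with equal variance, with all four tails of the form $e^{-(1+o(1))\sqrt t}$, and with $\mathbb P(X>t)/\mathbb P(Y>t)$ unbounded. They are equivalent, but $X\preceq Y$ fails for $n=1$.

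*Exponential dependence on the degree is necessary.* Let $Y$ be symmetric with $\mathbb P(|Y|>t)=1/t$ for $t\ge1$. Fix $\rho>1$ and put $X=2\rho Y$. Property (a) holds by Corollary 1. The tail of $Y_1\cdots Y_d$ is regularly varying with index $-1$, so
$$\frac{\mathbb P(X_1\cdots X_d>t)}{\mathbb P(\rho^dY_1\cdots Y_d>t)}\to2^d\qquad(t\to\infty).$$

*Multilinearity is necessary.* A random sign $X$ and a standard Gaussian $Y$ satisfy the conditions of Theorem 2. For $f(x)=n+1-\sum_ix_i^2$ we have $f(\mathbf X)=1$, whereas $\mathbb P(f(\rho\mathbf Y)>0)\to0$.

## 4. Comparison of Theorem 1 with existing results

### 4.1 Contraction and decoupling

The closest result is Theorem 3.7 of de la Peña, Montgomery-Smith and Szulga [5]. For symmetric variables with $\mathbb P(|X|>t)\le A\,\mathbb P(|Y|>t)$, and homogeneous multilinear $f$, it gives
$$\mathbb P(\|f(\mathbf X)\|>t)\le K\,\mathbb P(K\|f(\mathbf Y)\|>t),\qquad K=K(d,A).$$
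It allows Banach-valued coefficients and non-identical laws, which we do not. The inner factor $K$, however, changes exponential rates. Theorem 1 identifies exactly when the dilation can be made arbitrarily close to one for each tail separately. It also covers asymmetric laws.

### 4.2 Moment estimates and invariance

Latała [13], Kolesko and Latała [11], and Meller [15] determine moments of chaoses up to constant factors. Their results concern Gaussian variables, symmetric variables with log-convex tails, and symmetric variables with regular moment growth, respectively. Götze, Sambale and Sinulis [10] give upper tail bounds for subWeibull polynomials. These bounds are explicit in the coefficients but do not identify the exponent. Skórski [20] obtains optimal Hanson–Wright parameters, diagonal terms included, for variables with variance and subGaussian variance proxy equal to one.

Theorem 1 has a different form from these bounds. It is a multiplicative counterpart of the invariance principle [16], with no condition on influences.

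### 4.3 Random walks and sources of the method

MGF criteria for stochastic domination of random walks, under boundedness assumptions on the steps, are due to Aubrun and Nechita [1] and Fritz [9].

Comparison through powers of positive parts belongs to the Eaton–Pinelis method [19]. The integration in Lemma 1 is a method of mixtures in the sense of [3]. Quadratic tilts of single coordinates also occur in [20]. The passage from conditional means to tails by hypercontractivity is used in [4], and Lemma 3 follows the hypercontraction method of [12]. Lemma 4 resembles the second-moment arguments in [14]. Lemma 5 is a polynomial analogue of Feige's inequality [7].

## 5. Proofs of the main results

The main implication is (c) ⇒ (a). We verify (1) for a mixture $W$ of dilates of $Y$ and $X$. We then remove $V_f$ from (2) by adding a little noise. A one-sided contraction principle finally replaces the perturbed $W$ by a dilate of $Y$.

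### 5.1 Truncated moment generating functions

We use the elementary inequalities
$$H_Z(s\lambda)\le\max(s^2,1)H_Z(\lambda),\qquad H_Z(\lambda)\ge H_Z(1)\min(\lambda^2,1),\qquad H_{Z+Z'}\le2H_Z+2H_{Z'} .$$
Since $H_Z(\lambda)=\int_0^1\mathbb P(\lambda^2Z^2>u)\,du$, condition (T) implies $H_X\le CH_Y$. Jensen's inequality gives
$$M_Z(\rho\lambda,K^\rho)\ge M_Z(\lambda,K)^\rho\ge1+\rho\,m_Z(\lambda,K)\qquad(\rho\ge1).\tag{4}$$

Suppose that $Y$ is regular, $1<q<\min(\alpha,2)$, and $H_Z\le CH_Y$. For $|\lambda|\le1$, a dyadic decomposition gives
$$\mathbb E\min(|\lambda Z|^2,|\lambda Z|^q)\le H_Z(\lambda)+\sum_{j\ge0}2^{(j+1)q}H_Z(2^{-j}\lambda)\le CH_Y(\lambda).\tag{5}$$
After increasing $C$, the resulting bound holds on any fixed bounded range of $\lambda$.

**Lemma 2.** Let $(X,Y)$ be admissible with $H_X\le CH_Y$. There are $c_0>0$, $K_0\ge4$ and constants $C_K>0$ such that, for all $\lambda$,
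$$|m_X(\lambda,K)|\le C_KH_Y(\lambda)\quad(K\ge2),\qquad m_Y(\lambda,K)\ge c_0H_Y(\lambda)\quad(K\ge K_0).$$

*Proof.* In the symmetric case, consider $\frac12(\min(e^u,K)+\min(e^{-u},K))-1$. Its modulus is at most $C_K\min(u^2,1)$. For $K\ge4$ it is at least $\min(u^2/2,1)$. Both claims follow.

In the centered case, the first claim is trivial for $|\lambda|\ge1$. For $|\lambda|\le1$ it follows from (5) and
$$|\min(e^u,K)-1-u|\le C_K\min(u^2,|u|^q).$$
Since $Y$ takes both signs, there is $\Lambda$ such that $M_Y(\lambda,K)\ge2$ for $|\lambda|\ge\Lambda$ and all large $K$. For $|\lambda|\le\Lambda$ and $K\ge4$, use
$$\min(e^u,K)-1-u\ge\tfrac13\min(u^2,1)-|u|\mathbf 1\{|u|>K-2\}.$$
With (5), this yields $m_Y(\lambda,K)\ge(\frac13-C(K-2)^{1-q})H_Y(\lambda)$. Take $K$ large. ∎

In particular $m_Y(\lambda,K_0)\ge0$, and so
$$(K-K_0)\,\mathbb P(e^{\lambda Y}>K)\le m_Y(\lambda,K)\qquad(K\ge K_0).\tag{6}$$

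### 5.2 Proof of (a) ⇒ (b) ⇒ (c)

For the first implication take $f=\pm\sum_ix_i-t$.

Assume (b). The case $n=1$ is (T), so Lemma 2 applies. Fix $\rho>1$ and $K\ge2$, and let $B$ be the constant in (b). Choose $L\ge1$ with $(1+c_0)^{(\rho-1)L}\ge2+2B$. Put
$$A=\exp(8LC_{K^2}),\qquad K_1=K_0+2LAC_K .$$
Fix $\lambda\ne0$, and write $H=H_Y(\lambda)$ and $M=M_Y(\rho\lambda,K_1)\ge1+c_0H$. We claim that
$$M_X(\lambda,K)\le M^\rho.$$
By (4), this proves (M) with $\rho^2$ in place of $\rho$, which suffices.

If $M-1\ge C_KH$, the claim follows from Lemma 2. Otherwise take $n=\lceil L/H\rceil\le2L/H$. Then (6) gives
$$An\,\mathbb P(e^{\rho\lambda Y}>K_1)\le1.$$
Let $\Pi=\prod_{i\le n}\min(e^{\lambda X_i},K)$. By Lemma 2, $\mathbb E\Pi^2=M_X(2\lambda,K^2)^n\le A$. Use $\Pi\le\min(\Pi,A)+\Pi^2/A$, then integrate (b), then apply a union bound:
$$\begin{aligned}M_X(\lambda,K)^n&\le1+\mathbb E\min(e^{\lambda S_n(X)},A)\\&\le2+B\,\mathbb E\min(e^{\rho\lambda S_n(Y)},A)\\&\le2+BM^n+BAn\,\mathbb P(e^{\rho\lambda Y}>K_1)\le(2+2B)M^n .\end{aligned}$$
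Since $(1+c_0H)^{1/H}\ge1+c_0$, the choice of $L$ gives $2+2B\le M^{(\rho-1)n}$. The claim follows. ∎

### 5.3 Moments of polynomials

We record three standard tools. Throughout, $h=\sum_Sa_Sx^S\in\mathcal P_d$.

First, suppose that the $\xi_i$ are independent and symmetric, with $\mathbb E\xi_i^4\le9(\mathbb E\xi_i^2)^2<\infty$. Bonami's lemma [18, Section 9.1] states that $\mathbb Eh(\xi)^4\le9^d(\mathbb Eh(\xi)^2)^2$. By Hölder's inequality,
$$\|h(\xi)\|_2\le3^d\|h(\xi)\|_1.\tag{7}$$

Second, if $\mathbb EU=0$ and $\|U\|_q\le B\|U\|_1$ with $q>1$ and $B\ge1$, then
$$\mathbb P(U\ge\|U\|_1/4)\ge(4B)^{-q/(q-1)}.\tag{8}$$
This follows from $\mathbb EU_+=\|U\|_1/2$ and Hölder's inequality.

Third, let the $\xi_i$ be independent and centered. Let $\xi'$ be an independent copy of $\xi$, and put $z=\xi-\xi'$ and $Q(z)=\sum_Sa_S^2(z^S)^2$. Then
$$\|h(\xi)\|_q\le\|Q(z)^{1/2}\|_q\quad(1\le q\le2),\qquad\mathbb EQ(z)^{1/2}\le18^d\,\mathbb E|h(\xi)|.\tag{9}$$

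For the first bound, use $h(\xi)=\mathbb E[h(z)\mid\xi]$ and condition on the $|z_i|$. The same conditioning and (7) give $\mathbb EQ(z)^{1/2}\le3^d\mathbb E|h(z)|$. For $s\in[0,\frac12]$, choose each coordinate independently from $\xi$, $\xi'$ or a third copy, with probabilities $s,1-2s,s$. Jensen's inequality yields
$$\mathbb E|h(s\xi+(1-2s)\xi')|\le\mathbb E|h(\xi)| .$$
So the polynomial $s\mapsto\mathbb E[\operatorname{sgn}(h(z))\,h(s\xi+(1-2s)\xi')]$, of degree at most $d$, is bounded by $\mathbb E|h(\xi)|$ on $[0,\frac12]$. By the extremal property of the Chebyshev polynomial $T_d$, its value at $1$ is at most $T_d(3)\,\mathbb E|h(\xi)|\le6^d\,\mathbb E|h(\xi)|$. This proves (9).

**Lemma 3.** Let $\tilde\xi$ and $\xi$ each have independent centered coordinates. Suppose that the pairs of laws of $(\tilde\xi_i,\xi_i)$ belong to a fixed finite set of pairs $(Z,Y)$, where $Y$ is regular and $H_Z\le CH_Y$. Then there are $q\in(1,2)$ and $C$, depending only on this set, such that
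$$\|h(\tilde\xi)\|_q\le C^d\,\mathbb E|h(\xi)|\qquad(h\in\mathcal P_d).$$

*Proof.* Choose $q$ so that (5) applies to every pair, and put $\varphi(u)=(1+u^2)^{1/2}$. Primes denote independent copies. For small $\theta\in(0,1)$ and all $\lambda\ge0$,
$$\|\varphi(\theta\lambda(Z-Z'))\|_q\le\mathbb E\varphi(\lambda Y)\le\mathbb E\varphi(\lambda(Y-Y')).$$
The second inequality is Jensen's. For the first, consider two ranges.

- If $\lambda\le1$, use $\varphi(u)^q\le1+\min(u^2,|u|^q)$ and (5). The left side is at most $1+C\theta^qH_Y(\lambda)$, while $\mathbb E\varphi(\lambda Y)\ge1+H_Y(\lambda)/3$.
- If $\lambda\ge1$, the left side is at most $1+\theta\lambda\|Z-Z'\|_q$. By convexity, $\mathbb E\varphi(\lambda Y)\ge1+\lambda(\mathbb E\varphi(Y)-1)$.

Let $\tilde z,z$ be the symmetrizations of $\tilde\xi,\xi$. By homogeneity,
$$\|(a+b\theta^2\tilde z_i^2)^{1/2}\|_q\le\mathbb E(a+bz_i^2)^{1/2}\qquad(a,b\ge0).$$
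Apply this one coordinate at a time, moving each new expectation outside the $L^q$ norm by Minkowski's inequality. We get $\|Q(\theta\tilde z)^{1/2}\|_q\le\mathbb EQ(z)^{1/2}$. Now use $Q(\tilde z)\le\theta^{-2d}Q(\theta\tilde z)$ and (9). ∎

It follows that if $Y$ is regular or symmetric, then
$$\mathbb P(h(\mathbf Y)\ge h(0))\ge C^{-d}\qquad(h\in\mathcal P_d).\tag{10}$$
For regular $Y$, apply Lemma 3 and (8) to $h-h(0)$. For symmetric $Y$, condition on the $|Y_i|$ and apply (7) and (8).

Next let $Z$ be arbitrary, and let $\chi$ be an independent Bernoulli variable with mean $\varepsilon\in(0,1)$. Conditioning on $\mathbf Z$ and applying (10) to the regular variable $\chi/\varepsilon-1$ gives
$$Z\preceq\chi Z/\varepsilon.\tag{11}$$

### 5.4 A one-sided contraction principle

We write $\xi_T=(\xi_i)_{i\in T}$.

**Lemma 4.** Let $\xi_1,\dots,\xi_n$ be independent random elements, and let $B$ be an event determined by them. For $\beta>0$, let $A$ be the event that $\mathbb P(B\mid\xi_T)\ge\beta$ for some $T$ with $|T|\le d$. Then $\mathbb P(A)\le2^d\beta^{-2}\,\mathbb P(B)$.

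*Proof.* Partition $A$ into events $A_T$ according to the first such $T$ in a fixed order. Put $w_T=\mathbb P(A_T\mid\xi_T)$ and $D=\sum_Tw_T$. Since $w_T$ vanishes unless $\mathbb P(B\mid\xi_T)\ge\beta$, we have $\mathbb E[D\mathbf 1_B]\ge\beta\,\mathbb P(A)$. By independence,
$$\mathbb ED^2=\sum_T\sum_{S\subseteq T}\mathbb E\Big[w_T\sum_{T':\,T'\cap T=S}\mathbb P(A_{T'}\mid\xi_S)\Big]\le2^d\,\mathbb P(A).$$
The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 5.** Let the $\xi_i$ be independent and finitely valued, and let $h\in\mathcal P_d$ satisfy $\mathbb Eh(\xi)>0$. There are a set $T$ with $|T|\le d$ and a value $x_T$ of positive probability such that
$$\mathbb P(h(\xi)>0\mid\xi_T=x_T)\ge C^{-d},$$
where $C$ is absolute.

*Proof.* Translate so that $\mathbb E\xi_i=0$. Then $a_\emptyset>0$, and $Q=Q(z)$ from (9) is positive. Let $B=\{h(\xi)>0\}$ and $E=\mathbb E\sqrt Q$. Let $\beta>0$ be the largest of the conditional probabilities in the statement.

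Conditioning on the $|z_i|$ shows that $\mathbb E[h(z)^2/\sqrt Q]=E$. By (9), $\mathbb Eh(\xi)>0$ and Cauchy–Schwarz,
$$\frac{E}{2\cdot18^d}\le\mathbb E[h(\xi)\mathbf 1_B]=\mathbb E[h(z)\mathbf 1_B]\le E^{1/2}\big(\mathbb E[\sqrt Q\,\mathbf 1_B]\big)^{1/2}.\tag{12}$$

For $|S|\le d$, let $\nu_S$ be a conditional median of $\sqrt Q$ given $(\xi_S,\xi'_S)$. Put $\nu=\max_S\nu_S$. Lemma 4, applied to the pairs $(\xi_i,\xi_i')$, gives $\mathbb P(\nu>u)\le2^{d+2}\,\mathbb P(\sqrt Q>u)$. Hence $\mathbb E\nu\le2^{d+2}E$.

Splitting according to whether $\sqrt Q\le\sqrt\beta\,\nu$, we obtain
$$\sqrt Q\,\mathbf 1_B\le\sqrt\beta\,\nu+\beta^{-1/2}\sum_S\frac{a_S^2(z^S)^2}{\nu_S}\mathbf 1_B .$$
Given $(\xi_S,\xi_S')$, the probability of $B$ is at most $\beta$, and the expectation of $Q^{-1/2}$ is at least $1/(2\nu_S)$. So the sum has expectation at most $2\beta E$. Therefore
$$\mathbb E[\sqrt Q\,\mathbf 1_B]\le\sqrt\beta\,(2^{d+2}+2)E.$$
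Comparison with (12) gives $\beta\ge C^{-d}$. ∎

**Lemma 6.** Let $(Z,Y)$ be admissible and $\rho>1$. If $\mathbb P(\pm Z>t)\le\rho\,\mathbb P(\pm Y>t)$ for all $t>0$, then $Z\preceq\rho^2Y$.

*Proof.* Let $\chi$ be an independent Bernoulli variable with mean $1/\rho$. By (11), it suffices to prove $\chi Z/\rho\preceq Y$.

Both tails of $\chi Z$ are at most the corresponding tails of $Y$. The quantile coupling therefore realizes $\chi Z/\rho$ as $rY$, where $0\le r\le1/\rho$ and $r=0$ on $\{Y=0\}$. In the symmetric case, $(r,Y)$ and $(r,-Y)$ have the same law.

Given $(r,Y)$, let $\zeta$ be Bernoulli with mean $r$. Let $R$ have the law of $Y$ given $\zeta=0$. In the symmetric case $R$ is symmetric. In the centered case $\mathbb E\zeta Y=\mathbb ErY=0$, so $R$ is centered. Its density with respect to the law of $Y$ is bounded above and away from zero, so it is then regular. In both cases (10) applies to $R$.

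Take independent copies $(r_i,Y_i,\zeta_i)$. Let $y(T)$ have $i$th coordinate $Y_i$ if $\zeta_i=1$ or $i\in T$, and $0$ otherwise. Define
$$A=\{f(y(T))>0\text{ for some }|T|\le d\}.$$

First condition on all $(r_i,Y_i)$, and suppose that $f((r_iY_i)_i)>0$. The polynomial $\zeta\mapsto f((\zeta_iY_i)_i)$ has positive mean. Lemma 5 gives disjoint sets $T_0,T_1$ of total size at most $d$ such that it is positive with probability at least $C^{-d}$, given $\zeta=0$ on $T_0$ and $\zeta=1$ on $T_1$. Hence $f(y(T_1))>0$ with probability at least $(1-1/\rho)^dC^{-d}$. This proves
$$\mathbb P\big(f((r_iY_i)_i)>0\big)\le C^d\,\mathbb P(A).$$

Now condition instead on all $\zeta_i$ and on those $Y_i$ with $\zeta_i=1$. The remaining coordinates are independent copies of $R$. In the definition of $A$, we may take $T$ to consist of remaining coordinates. On $\{f(y(T))>0\}$, (10) shows that the probability of $\{f(\mathbf Y)>0\}$, given also $Y_T$, is at least $C^{-d}$. Lemma 4 and averaging give $\mathbb P(A)\le C^d\,\mathbb P(f(\mathbf Y)>0)$. ∎

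### 5.5 The one-dimensional inequality

**Lemma 7.** Let $(X,Y)$ be admissible and satisfy (T) and (M) for some $\rho\in(1,2]$. Let $W$ have the law of $\rho^2Y$ with probability $1-\delta$, and that of $\rho X$ with probability $\delta$. For every sufficiently small $\delta>0$ there are $p,k,N_0$ such that (1) holds with
$$N=\Big(N_0^2+\sum_{j=1}^k(Y^{(j)})^2\Big)^{1/2},$$
where the $Y^{(j)}$ are independent copies of $Y$.

*Proof.* **Step 1: a strict form of (M).** Given $K\ge2$, choose $K_1\ge K_0$ from (M), and put $K'=K_1^\rho$. If $(1-\delta)\rho>1$, then (4) and Lemma 2 give
$$(1-\delta)m_Y(\rho^2\lambda,K')\ge m_X(\lambda,K)+((1-\delta)\rho-1)c_0H_Y(\lambda).$$
Also $m_X(\rho\lambda,K)\ge m_X(\rho\lambda,2)\ge-CH_Y(\lambda)$, with $C$ independent of $K$. So for all $\delta$ below a threshold independent of $K$,
$$M_X(\lambda,K)+cH_Y(\lambda)\le(1-\delta)M_Y(\rho^2\lambda,K')+\delta M_X(\rho\lambda,K).\tag{13}$$
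Fix such a $\delta$. Then fix $K$ with $K^{\rho-1}\ge4/\delta$, and the corresponding $K'$.

**Step 2: from exponentials to powers.** Put $e_p(u)=(1+u/p)_+^p$ and $\psi_L=\min(e_p,L)$. For fixed $L$, as $p\to\infty$, $\psi_L(u)$ converges to $\min(e^u,L)$ uniformly on $\mathbb R$. On $[-1,1]$ the error is $O(u^2/p)$. The error is thus $o(1)\min(u^2,1)$, uniformly in $u$. For large $p$, (13) therefore gives
$$\mathbb E\psi_K(\lambda X)\le(1-\delta)\mathbb E\psi_{K'}(\rho^2\lambda Y)+\delta\,\mathbb E\psi_K(\rho\lambda X)\qquad(\lambda\in\mathbb R).\tag{14}$$

The ratio $e_p(\rho u)/e_p(u)$ increases for $u\ge0$. At $u=\log K$ it tends to $K^{\rho-1}$ as $p\to\infty$. Since $e_p(u)>K$ implies $u>\log K$, for large $p$ the ratio is at least $2/\delta$ whenever $e_p(u)>K$. Consequently
$$(e_p(u)-K)_+\le\delta\,(e_p(\rho u)-K)_+\qquad(u\in\mathbb R).\tag{15}$$
Fix $p\ge4$ satisfying (14), (15) and $\delta\rho^p\ge1$.

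**Step 3: adding a quadratic term.** For $\lambda\in\mathbb R$ and $\mu\ge0$, put $U=\lambda X-2\mu^2X^2$. By (15),
$$\mathbb Ee_p(U)\le\mathbb E\psi_K(\lambda X)+\delta\,\mathbb E(e_p(\rho U)-K)_+ .$$
Apply (14) to the first term. The functions $\psi_K$ and $\psi_{K'}$ are bounded and Lipschitz. We may therefore replace the arguments on the right of (14) by $\rho^2\lambda Y-\rho^4\mu^2Y^2$ and $\rho U$, at a total cost of at most $C_*H_Y(\mu)$. Here $C_*$ does not depend on $\lambda$ or $\mu$. Thus
$$\begin{aligned}\mathbb Ee_p(U)&\le(1-\delta)\mathbb Ee_p(\rho^2\lambda Y-\rho^4\mu^2Y^2)+\delta\,\mathbb Ee_p(\rho U)+C_*H_Y(\mu)\\&\le\mathbb Ee_p(\lambda W-\mu^2W^2)+C_*H_Y(\mu).\end{aligned}\tag{16}$$
The last line uses $\rho U\le\lambda\rho X-\mu^2\rho^2X^2$, which holds because $\rho\le2$.

**Step 4: choosing $N$.** There is $c_1>0$ such that
$$e_p(u-v)\le e_p(u)-c_1\min(v,1)\qquad(u\ge-1,\ v\ge0).$$
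Both $\mathbb P(X\ge0)$ and $\mathbb P(X\le0)$ are positive. So there are $c_2,\mu_0>0$ with $\mathbb P(U\ge-1)\ge c_2$ for all $\lambda$ and all $\mu\le\mu_0$.

Choose an integer $k\ge2C_*/(c_1c_2)$. Then choose $\mu_1\in(0,\mu_0]$ with $kH_Y(\mu_1)\le1$, and put $N_0=\sqrt p/\mu_1$. The inequality $\min(\sum_jv_j,1)\ge1-\prod_j(1-\min(v_j,1))$, valid for $v_j\ge0$, gives
$$H_N(\mu)\ge1-(1-H_Y(\mu))^k\ge kH_Y(\mu)/2\qquad(\mu\le\mu_1).$$
As $N$ is independent of $X$, (16) implies for $\mu\le\mu_1$ that
$$\mathbb Ee_p(U-\mu^2N^2)\le\mathbb Ee_p(U)-c_1c_2H_N(\mu)\le\mathbb Ee_p(\lambda W-\mu^2W^2).\tag{17}$$

Now let $g(x)=a+bx-\gamma x^2$. If $a>\gamma N_0^2$, take $\lambda=pb/a$ and $\mu^2=p\gamma/a<\mu_1^2$. Multiplying (17) by $a^p$ gives (1). If $a\le\gamma N_0^2$, then
$$g(X)-\gamma(X^2+N^2)\le\min(a,0)+bX-2\gamma X^2\le g(\rho X)/\rho,$$
and (1) follows from $\rho^{-p}\le\delta$. ∎

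### 5.6 Proof of (c) ⇒ (a)

Fix $\rho\in(1,2]$, and let $C_T$ be the constant in (T). Take $W,N,p$ from Lemma 7, with $\delta$ also satisfying $C_T\delta\le(\rho-1)/2$.

In the centered case, let $Z$ be a copy of $Y$. In the symmetric case, let $Z$ be a random sign times an independent copy $N'$ of $N$. Below, $\sigma,\tau,\tau'$ are uniform random signs, and newly introduced variables are independent.

**Step 1: removing the normalization.** We show that for each $\eta\in(0,1)$,
$$X\preceq(1+\eta\sigma)W+\eta Z.\tag{18}$$
For $f\in\mathcal P_d$, put
$$\tilde f(x)=f\big(((1+\eta\sigma_i)x_i+\eta Z_i)_i\big).$$
Apply Lemma 1 to $\tilde f$, conditionally on the $\sigma_i$ and $Z_i$, and average. It then suffices to show that for every $x$ with $f(x)>0$,
$$\mathbb P\big(\tilde f(x)>C^{-d}\sqrt V\big)\ge C^{-d},\qquad V=V_{\tilde f}(x,\mathbf N),\tag{19}$$
with $C$ independent of $x$.

Put
$$h(y)=f(x+y)-f(x),\qquad\Delta_i=\eta(\sigma_ix_i+Z_i),\qquad\Delta_i'=2(\tau_ix_i+\tau_i'N_i).$$
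Then $\tilde f(x)>h(\Delta)$, and $|\partial_S\tilde f(x)|\le2^{|S|}|\partial_Sh(\Delta)|$ for $S\ne\emptyset$. By orthogonality, $V\le\mathbb E_{\tau,\tau'}h(\Delta+\Delta')^2$. By (7),
$$\sqrt V\le3^d\,\mathbb E_{\tau,\tau'}|h(\Delta+\Delta')|.\tag{20}$$
We claim that for some fixed $q>1$,
$$\mathbb Eh(\Delta)=0,\qquad\|h(\Delta)\|_q+\mathbb E|h(\Delta+\Delta')|\le C^d\,\mathbb E|h(\Delta)|.\tag{21}$$
In the symmetric case, (21) is understood conditionally on the unordered pairs $\{N_i,N_i'\}$.

*Centered case.* The quantity $h(\Delta)$ is a polynomial in $\mathcal P_d$ of the $2n$ variables $\sigma_i,Z_i$. Evaluating it at $\sigma_i+2\tau_i/\eta$ and $Z_i+2\tau_i'N_i/\eta$ gives $h(\Delta+\Delta')$. These variables are independent and centered. Moreover
$$H_N(\lambda)\le\min(\lambda^2N_0^2,1)+kH_Y(\lambda)\le CH_Y(\lambda).$$
Lemma 3 therefore gives (21).

*Symmetric case.* Condition on the unordered pairs, and put $v_i=x_i^2+N_i^2+N_i'^2$. Each of the vectors $\Delta$ and $\Delta+\Delta'$ has independent symmetric coordinates, and
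$$\Delta_i^2\le2\eta^2v_i,\qquad\mathbb E\Delta_i^2\ge\eta^2v_i/2,\qquad\mathbb E(\Delta_i+\Delta_i')^2\le5v_i .$$
Thus (7) applies to $\Delta$. Orthogonality gives $\|h(\Delta+\Delta')\|_2\le(10/\eta^2)^{d/2}\|h(\Delta)\|_2$. This proves (21) with $q=2$.

By (8) and (21), the event $h(\Delta)\ge\mathbb E|h(\Delta)|/4$ has probability at least $\pi_d=C^{-d}$. By (20), (21) and Markov's inequality, $\sqrt V\le C^d\,\mathbb E|h(\Delta)|$ outside an event of probability $\pi_d/2$, for a larger $C$. Intersecting the two events, and averaging over the conditioning in the symmetric case, proves (19). Hence (18) holds.

**Step 2: returning to $Y$.** There is a constant $B$ such that
$$\mathbb P(\pm Z>Bt)\le B\,\mathbb P(\pm Y>t)\qquad(t>0).$$
This is trivial in the centered case. In the symmetric case, choose $t_0>0$ with $\mathbb P(Y>t_0)>0$. A large $B$ handles $t\le t_0$. If $t>t_0$ and $B^2\ge k+N_0^2/t_0^2$, then $N>Bt$ forces some $|Y^{(j)}|>t$, and a union bound applies.

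Choose $\varepsilon\in(0,1)$ with $B\varepsilon\le(\rho-1)/2$. Then choose $\eta\in(0,\rho-1)$ with $B\eta/\varepsilon\le\rho^4-\rho^3$. Let $\chi$ be Bernoulli with mean $\varepsilon$. By (18) and (11),
$$X\preceq W^*:=(1+\eta\sigma)W+(\eta/\varepsilon)\chi Z .$$
The variable $W^*$ is centered or symmetric, according to the case. For $t>0$,
$$\begin{aligned}\mathbb P(\pm W^*>\rho^4t)&\le\mathbb P(\pm W>\rho^2t)+\varepsilon\,\mathbb P(\pm Z>Bt)\\&\le(1+C_T\delta+B\varepsilon)\,\mathbb P(\pm Y>t)\le\rho\,\mathbb P(\pm Y>t).\end{aligned}$$
Lemma 6 gives $W^*\preceq\rho^6Y$, and so $X\preceq\rho^6Y$ for every $\rho\in(1,2]$. Larger dilations follow from Lemma 6 with $Z=Y$. This completes the proof of Theorem 1. ∎

### 5.7 Proof of Corollary 1

Necessity is the case $n=1$. For sufficiency we verify (c) for the pair $(2X,Y)$. Then (a) with $\rho=2$ gives $X\preceq Y$.

For $t\ge1$,
$$\mathbb P(\pm2X>t)\le CH_Y(2/t)\le C\,\mathbb P(\pm Y>t).$$
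Since $\mathbb P(\pm Y>1)>0$, this proves (T).

For $K'>K_0$ and $\lambda\ne0$, (6) and the hypothesis on $Y$ give
$$m_Y(\rho\lambda,K')\ge c(K'-K_0)\,H_Y\Big(\frac{\min(|\lambda|,1)}{\log K'}\Big)\ge c\,\frac{K'-K_0}{(\log K')^2}\,H_Y(\lambda).$$
By Lemma 2, this is at least $m_{2X}(\lambda,K)$ for all $\lambda$ once $K'$ is large. Hence (M) holds. ∎

## 6. Conclusion

For admissible pairs of laws, tail domination with arbitrarily small dilation holds for all multilinear polynomials as soon as it holds for unweighted sums. It is decided by the tails and the truncated MGFs of the two laws. Among centered laws of finite variance, two distinct laws can be equivalent only when both of their tails are heavy.

The constant in Theorem 1 depends on the laws and on $\rho$, and we have not determined its growth as $\rho\downarrow1$. We also do not know whether (a) and (b) remain equivalent without admissibility, or for vector-valued coordinates.
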